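\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mom}{\mathbf{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pos}{Pos}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Minimax rates for emission tomography with unknown movement}
\author{Claude}
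\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a patient moves during a Positron Emission Tomography (PET) scan, the movement often has to be inferred from the same counts as the image.
We determine how much accuracy this costs, for list-mode data and an unknown rigid movement which is only assumed to be $\alpha$-H\"older in time.
With $n$ expected counts and a $p$-dimensional image of Sobolev regularity $s\geq 1$ with distinct principal moments, the minimax error is $n^{-\rho+o(1)}$, where
\[
\rho=\min\Big\{\frac{s}{2s+p+1},\ \frac{s\alpha}{2\alpha+1},\ \frac{4\alpha}{4\alpha+1}\Big\}.
\]
The first exponent is that of a motionless patient, the second comes from a resolution limit, and the third from jitter which cannot be detected.
Our bounds are explicit in the speed of the movement, and they locate the threshold beyond which not knowing the movement degrades the rate.
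Compensating for any estimate of the movement is proved to leave a blur which can exceed the minimax error by a power of $n$.
The optimal algorithm measures this blur from nearly simultaneous detections and removes it.
\end{abstract}

\maketitle

\section{Introduction}

A Positron Emission Tomography (PET) scanner operating in list mode records, for each detected emission, a time and a line of response.
If the activity $\mu$ is carried by transformations $\mathcal W_t$ during the scan, these records form a Poisson point process with intensity
\[
(t,\ell)\longmapsto n\,(A\mathcal W_t\mu)(\ell),
\]
where $A$ is the projection operator and $n$ the dose.
Pouchol and Verdier~\cite{PV} set up this model in continuous time and derived an ML-EM algorithm for it, assuming that $\mathcal W_t$ is known.
They observed numerically how an error on $\mathcal W_t$ degrades the image, and left the case of an unknown movement for future work.

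That case is common in practice.
Head movement is tracked from the counts themselves, using their centroid~\cite{Lu}, their inertia tensor~\cite{Rezaei}, or reconstructions from short gates~\cite{SB}.
Other methods optimise over the image and the movement together~\cite{JF,BMS}.
The underlying difficulty is that short gates contain few counts, whereas long gates miss fast movement; see~\cite{Reader} for a recent discussion.
One would therefore like to know how accurately the image can be recovered by \emph{any} method, and how fast the movement may be before external tracking becomes necessary.

The closest statistical result we know of is due to Hartmann et al.~\cite{Hartmann}, in fluorescence microscopy.
They estimate a parametric drift, prove that the corrected image is consistent, and leave nonparametric drifts open.
Cram\'er--Rao type bounds are available for the alignment of several images~\cite{Aguerrebere}, and convergence of dynamic list-mode reconstruction with a transport penalty is studied in~\cite{MW}.
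Optimal rates are known for shifted curves~\cite{BG} and for multi-reference alignment~\cite{BNR}, where each observation is a whole noisy signal with its own independent pose.
In list mode, by contrast, an observation is a single line, and all the poses are tied together by continuity.
To our knowledge, minimax rates in emission tomography have not been obtained in this situation; for a motionless object, they go back to Johnstone and Silverman~\cite{JS}.

\subsection*{Contributions.}
We answer both questions for an ideal scanner and rigid movements with H\"older exponent $\alpha$ and constant $L$, where $L$ may grow with $n$.
Besides the static rate $r$, two length scales appear:
\begin{equation}\label{scales}
r:=n^{-\frac{s}{2s+p+1}},\qquad
\delta:=\Big(\frac{L}{n^{\alpha}}\Big)^{\frac1{2\alpha+1}},\qquad
\omega:=\Big(\frac{L}{n^{2\alpha}}\Big)^{\frac1{4\alpha+1}}.
\end{equation}
Here $\delta$ is the accuracy with which the movement can be tracked, and $\omega$ is the amplitude below which it may go undetected.
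\begin{itemize}
\item We prove that the minimax error is $r+\delta^s+\omega^2$, up to a logarithmic factor on the middle term (Theorem~\ref{main}).
This holds for every $s\geq1$ when $L$ is fixed, and for every $1\leq L\leq n^\alpha$ when $1\leq s\leq 4+4\alpha$.
\item We show that treating an estimated movement as if it were exact leaves, in the worst case, a blur of size at least $c\,\delta^2$, whatever the estimate (Proposition~\ref{plugin}).
For $s>2$, our algorithm goes below this level.
\end{itemize}

The term $\delta^s$ expresses a resolution limit.
Its proof is the most delicate one, because a continuous movement cannot be cut into independent gates without revealing the pose at their endpoints.
The idea of hiding the phase of a high frequency relative to a lower one is familiar from multi-reference alignment~\cite{BNR}.

The exponent $4\alpha/(4\alpha+1)$ is that of quadratic functionals~\cite{BR} and of variance estimation with a random design~\cite{Shen}.
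Our blur estimate follows the classical strategy for such functionals, which is to expand around a pilot estimate and to correct with $U$-statistics~\cite{BR,BM,Robins}.
The lower bound in~\cite{Shen} uses a design tailored to the perturbation.
Detection times are uniform, so a different construction is needed here.

\subsection*{Outline of the paper}
Section~\ref{sec2} describes the model and states the main theorem.
The algorithm is built and analysed in Section~\ref{sec3}.
Section~\ref{sec4} contains the lower bounds, and Section~\ref{sec5} discusses what remains open.

\section{Statistical model and minimax risk}\label{sec2}

\subsection{Notations}
We fix $p\in\{2,3\}$, and write $K$ and $\Omega$ for the closed centred balls of $\RR^p$ with radii $1$ and $2$.
The $L^2$ norm is denoted $\|\cdot\|$.

A rigid motion is a map $\varphi(x)=Rx+b$ with $R\in SO(p)$.
It acts on images by $\varphi\cdot\mu:=\mu\circ\varphi^{-1}$.
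We set $|\varphi-\psi|:=\sup_{x\in K}|\varphi(x)-\psi(x)|$, a distance which is invariant under left composition.
We let $D$ be the finite group of diagonal matrices in $SO(p)$.
Distinct elements of a coset $\varphi D$ are at distance $2$.

The set $\LL$ of lines consists of the pairs $\ell=(\theta,y)$ with $|\theta|=1$ and $y\in\theta^\perp$.
It carries the measure $\mathrm d\ell=\mathrm dy\dd\theta$, where $\mathrm d\theta$ is the uniform probability on the sphere.
The PET operator is the X-ray transform
\[
A\mu(\theta,y):=\int_\RR\mu(y+\tau\theta)\dd\tau .
\]
Rigid motions act on $\LL$, preserve $\mathrm d\ell$, and satisfy $A(\varphi\cdot\mu)(\ell)=A\mu(\varphi^{-1}\ell)$.

\subsection{Modelling}
The template $\mu$ is a probability density, and the activity at time $t\in[0,1]$ is $\mathcal W_t\mu=\varphi_t\cdot\mu$.
Each emission produces a line through the point of emission, with a uniformly distributed direction.
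The data $(t_i,\ell_i)$ is thus a Poisson point process on $[0,1]\times\LL$ with intensity
\begin{equation}\label{model}
n\,A(\varphi_t\cdot\mu)(\ell)\dd t\dd\ell .
\end{equation}
This is the model of~\cite{PV} with an ideal scanner, as in~\cite{JS}.
Both $\mu$ and $(\varphi_t)$ are unknown.

\begin{remark}\label{compensated}
Let $(\hat\varphi_t)$ be a candidate movement which does not depend on the data.
By the mapping theorem~\cite{LP}, the compensated lines $\hat\varphi_{t_i}^{-1}\ell_i$ form a Poisson process with intensity $nA\bar\mu$, where
\begin{equation}\label{blurred}
\bar\mu:=\int_0^1(\hat\varphi_t^{-1}\varphi_t)\cdot\mu\dd t .
\end{equation}
The likelihood for the known movement $\hat\varphi$ coincides with the static likelihood of these lines.
A method which takes $\hat\varphi$ for the true movement is therefore reconstructing the blurred image $\bar\mu$.
\end{remark}

\subsection{Assumptions on the template and the movement}
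We fix $s\geq1$, $\alpha\in(0,1]$ and $C_0,\kappa>0$, and we let $1\leq L\leq n^\alpha$.
The class $\TT$ consists of the probability densities $\mu$ supported in $K$ with the following two properties.
\begin{description}
\item[Regularity] $\|\mu\|_{H^s(\RR^p)}\leq C_0$.
\item[Distinct principal moments] $\mu$ is centred and has a diagonal covariance matrix, whose entries satisfy $\lambda_j-\lambda_{j+1}\geq\kappa$ for $1\leq j<p$.
\end{description}
Centring and diagonalising only amount to choosing coordinates for the template.
The gap $\kappa$ ensures that its orientation is visible in its second moments.
We take $C_0$ large and $\kappa$ small enough for $\TT$ to contain the fixed test templates of \S\ref{general}.

A movement is \emph{admissible} if
\begin{equation}\label{holder}
|\varphi_t(0)|\leq1,\qquad |\varphi_t-\varphi_{t'}|\leq L|t-t'|^\alpha,\qquad t,t'\in[0,1].
\end{equation}
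The rotations may be arbitrarily large.

Throughout, $c$ and $C$ denote positive constants which depend only on $p,s,\alpha,C_0,\kappa$, and $n$ is assumed larger than such a constant.
In particular, no constant depends on $L$.

\subsection{Minimax risk}
The pairs $(\mu,\varphi_t)$ and $(\psi\cdot\mu,\varphi_t\psi^{-1})$ generate the same data.
We therefore measure errors modulo rigid motions, and define
\[
\dist(\nu,\mu):=\inf_\psi\|\nu-\psi\cdot\mu\|,\qquad
\Risk:=\inf_{\hat\mu}\ \sup_{\mu,\varphi}\ \big(\EE\dist(\hat\mu,\mu)^2\big)^{1/2}.
\]
The infimum runs over all estimators, and the supremum over $\mu\in\TT$ and admissible movements.

\begin{theorem}\label{main}
Let $r,\delta,\omega$ be given by~\eqref{scales}, and let $\bar s:=\min(s,4+4\alpha)$.
For all $1\leq L\leq n^\alpha$,
\[
c\,\Big(r+\omega^2+\big(\delta(\log n)^{-3/2}\big)^{s}\Big)
\ \leq\ \Risk\ \leq\
C\,\Big(r+\omega^2+\big(\delta(\log n)^{1/2}\big)^{\bar s}\Big).
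\]
\end{theorem}

The upper bound is Proposition~\ref{upper}.
The lower bound combines Propositions~\ref{static}, \ref{jitter} and~\ref{resolution}.
We first draw two consequences.

\begin{corollary}\label{fixedL}
Let $L$ be fixed.
For all $s\geq1$ and $\alpha\in(0,1]$, we have $\Risk=n^{-\rho+o(1)}$ with
\[
\rho=\min\Big\{\frac{s}{2s+p+1},\ \frac{s\alpha}{2\alpha+1},\ \frac{4\alpha}{4\alpha+1}\Big\}.
\]
Moreover, $\Risk/r$ is bounded if $\alpha>\alpha^\star$ and grows like a power of $n$ if $\alpha<\alpha^\star$, where
\[
\alpha^\star:=\max\Big\{\frac1{2s+p-1},\ \frac{s}{4(s+p+1)}\Big\}.
\]
\end{corollary}

\begin{proof}
Since $(1+\alpha)(4\alpha+1)>2\alpha+1$, the quantity $\delta^{4+4\alpha}$ is smaller than $\omega^2$ by a power of $n$.
We may thus replace $\bar s$ by $s$ in Theorem~\ref{main}.
The value of $\alpha^\star$ is found by comparing the last two exponents with the first.
\end{proof}

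\begin{corollary}\label{speed}
Let $p=3$, $1\leq s\leq8$ and $\alpha=1$, so that $L\in[1,n]$ bounds the speed.
Up to logarithmic factors,
\[
\Risk\asymp n^{-\frac{s}{2s+4}}+(L/n)^{s/3},
\]
and the largest speed at which the static rate is attainable is $L=n^{\frac{2s+1}{2s+4}}$.
\end{corollary}

\begin{proof}
Here $\bar s=s$ and $\omega^2\leq n^{-2/5}\leq r$.
\end{proof}

\begin{remark}
Take $s=4$ in Corollary~\ref{speed}.
The blur $\delta^2$ left by motion compensation exceeds the static rate as soon as $L\gg n^{1/2}$.
The algorithm below keeps the static rate until $L$ is about $n^{3/4}$, and no method keeps it beyond.
\end{remark}

\section{Reconstruction algorithm}\label{sec3}

The algorithm has three steps.
It tracks the movement, estimates the differential operator which approximately maps $\mu$ to the blurred image~\eqref{blurred}, and inverts that operator on a filtered backprojection.

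We set $\bar\delta:=\delta\sqrt{\log n}$.
We may assume that $\bar\delta$ is smaller than any given constant, since otherwise $\hat\mu=0$ satisfies the upper bound.
By thinning, we split the data into two independent halves.
From now on in this section, $n$ stands for the dose of each half, which only affects constants.

\subsection{Preliminaries}
For a compactly supported density $\nu$, we define its moments $\mom(\nu):=\big(\int x\,\nu,\int xx^T\nu\big)$.
They can be estimated without bias from a single line.

\begin{lemma}\label{unbiased}
There is a function $Z$ on $\LL$, bounded on the lines which meet $\Omega$, such that $\int Z\,A\nu\dd\ell=\mom(\nu)$ for all such $\nu$.
\end{lemma}

\begin{proof}
Let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$.
If $X$ has density $\nu$, then $(\theta,\pi_\theta X)$ has density $A\nu$.
We have $\int\pi_\theta\dd\theta=\frac{p-1}p\Id$.
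The map $\mathcal P\colon\Sigma\mapsto\int\pi_\theta\Sigma\pi_\theta\dd\theta$ is invertible on symmetric matrices, because $\operatorname{tr}(\Sigma\,\mathcal P\Sigma)=\int|\pi_\theta\Sigma\pi_\theta|^2\dd\theta$ vanishes only for $\Sigma=0$.
It suffices to take $Z(\theta,y):=\big(\frac p{p-1}y,\mathcal P^{-1}(yy^T)\big)$.
\end{proof}

For $z=(b,\Sigma)$, let $\Pos(z)$ be the set of rigid motions $x\mapsto Rx+b$ such that $R^T(\Sigma-bb^T)R$ is diagonal with decreasing entries.
Thus $\varphi\in\Pos(\mom(\varphi\cdot\mu))$ whenever $\mu\in\TT$.
Let $\ZZ$ be the compact set of those $z$ for which $|b|\leq1$ and the eigenvalues of $\Sigma-bb^T$ lie in $[0,1]$ and are at least $\kappa$ apart.

\begin{lemma}\label{branch}
There is $\varepsilon_0>0$ with the following property.
If $z_0$ is within $\varepsilon_0$ of $\ZZ$ and $\psi\in\Pos(z_0)$, there is a smooth map $\Psi$ on $\{|z-z_0|\leq\varepsilon_0\}$ such that $\Psi(z_0)=\psi$ and $\Pos(z)=\Psi(z)D$.
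Each derivative of $\Psi$ is bounded independently of $z_0$ and $\psi$.
\end{lemma}

\begin{proof}
For small $\varepsilon_0$, the eigenvalues remain $\kappa/2$ apart on the closed $2\varepsilon_0$-neighbourhood of $\ZZ$.
The unit eigenvectors are then unique up to sign and can be chosen smoothly on a ball.
The bounds follow by compactness.
\end{proof}

We also need Taylor's formula in Sobolev spaces.

\begin{lemma}\label{taylor}
Let $s'>0$ and $J=\lceil s'\rceil-1$.
If $v\colon\RR^p\to\RR^p$ is affine and $\varepsilon:=\sup_\Omega|v|$ is small enough, then
\[
\Big\|u\circ(\Id+v)-\sum_{|\beta|\leq J}\frac{v^\beta}{\beta!}\,\partial^\beta u\Big\|_{L^2(\Omega)}\leq C_{s'}\,\varepsilon^{s'}\|u\|_{H^{s'}(\RR^p)} .
\]
\end{lemma}

\begin{proof}
Call $E_j u$ the remainder of order $j$, with $E_{-1}u=u\circ(\Id+v)$.
The maps $\Id+\tau v$, $0\leq\tau\leq1$, have Jacobian at least $1/2$.
The integral form of the remainder thus gives $\|E_ju\|_{L^2(\Omega)}\leq C_j\varepsilon^{j+1}\|u\|_{H^{j+1}}$ for $j\geq-1$.
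Since $E_J-E_{J-1}$ only involves terms with $|\beta|=J$, the operator $E_J$ has norm $O(\varepsilon^J)$ on $H^J$, as well as $O(\varepsilon^{J+1})$ on $H^{J+1}$.
We conclude by interpolation.
\end{proof}

\subsection{Tracking the movement}
This step uses the first half of the data, and follows the centroid and inertia tensor methods of~\cite{Lu,Rezaei}.
We cut $[0,1]$ into $M:=\lceil n\delta^2\rceil$ gates $I$ of equal length.
As $n\delta^2=(nL^2)^{1/(2\alpha+1)}\geq1$, we have
\begin{equation}\label{gates}
LM^{-\alpha}\leq\delta,\qquad \delta^2\leq M/n\leq2\delta^2,\qquad \delta^2M^{-\frac{2\alpha}{4\alpha+1}}\leq\omega^2 .
\end{equation}
The moments $z(t):=\mom(\varphi_t\cdot\mu)$ lie in $\ZZ$ and satisfy $|z(t)-z(t')|\leq CL|t-t'|^\alpha$.
We estimate them by
\[
\hat z_I:=\frac Mn\sum_{t_i\in I}Z(\ell_i).
\]
On the first gate, we pick any $\hat\varphi_I\in\Pos(\hat z_I)$.
On each later gate, we pick the element of $\Pos(\hat z_I)$ closest to the previous choice.
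We set $\hat\varphi_t:=\hat\varphi_I$ for $t\in I$, and we let $\Psi_I$ be the map given by Lemma~\ref{branch} for $(\hat z_I,\hat\varphi_I)$.
If some $\hat z_I$ is further than $\varepsilon_0$ from $\ZZ$, the algorithm returns $0$.

\begin{proposition}\label{tracking}
With probability at least $1-C/n^2$, there is $\Delta\in D$ such that, for every gate $I$ and every $t\in I$,
\[
|z(t)-\hat z_I|\leq C\bar\delta,\qquad \Psi_I(z(t))=\varphi_t\Delta .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{unbiased}, $\EE\hat z_I$ is the average of $z$ over $I$, which is within $C\delta$ of $z(t)$ by~\eqref{gates}.
For a Poisson process with intensity $\lambda$ and a bounded function $f$, Bernstein's inequality~\cite{RB} states that the sum of $f$ over the points deviates from its mean by more than $(2x\int f^2\dd\lambda)^{1/2}+x\|f\|_\infty/3$ with probability at most $2e^{-x}$.
We apply it to the entries of $\hat z_I$, for which $\int f^2\dd\lambda$ and $\|f\|_\infty$ are at most $C\delta^2$.
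Taking $x=3\log n$ and summing over the $M\leq 2n$ gates gives the first bound, on the closed gates.

On this event, $t\mapsto\varphi_t^{-1}\Psi_I(z(t))$ is continuous with values in $D$, hence constant on each closed gate.
Let $t$ be the common endpoint of consecutive gates $I$ and $I'$.
Then $|\hat z_I-\hat z_{I'}|\leq C\bar\delta$, so that $\hat\varphi_{I'}=\Psi_I(\hat z_{I'})$ is within $C\bar\delta$ of $\hat\varphi_I$.
The elements $\Psi_I(z(t))$ and $\Psi_{I'}(z(t))$ of $\varphi_tD$ are therefore at distance at most $C\bar\delta<2$, and they coincide.
\end{proof}

We now condition on the first half of the data, and assume that this event occurs.
Replacing $(\mu,\varphi_t)$ by $(\Delta^{-1}\cdot\mu,\varphi_t\Delta)$ changes neither the data nor the loss, so we take $\Delta=\Id$.
The tracking error $v_t:=\varphi_t^{-1}\hat\varphi_t-\Id$ then satisfies $\sup_\Omega|v_t|\leq C_1\bar\delta$ for a constant $C_1$.
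The blurred image $\bar\mu=\int_0^1\mu\circ(\Id+v_t)\dd t$ is supported in $\Omega$.
With $J:=\lceil\bar s\rceil-1$, Lemma~\ref{taylor} gives
\begin{equation}\label{expansion}
\Big\|\bar\mu-\mu-\sum_{1\leq|\beta|\leq J}d_\beta\,\partial^\beta\mu\Big\|\leq C\bar\delta^{\bar s},
\qquad d_\beta(x):=\int_0^1\frac{v_t(x)^\beta}{\beta!}\dd t .
\end{equation}

\subsection{Estimating the residual blur}
By~\eqref{expansion}, the tracking error matters only through the finitely many polynomials $d_\beta$.
Being averages over time, they can be estimated far more accurately than $v_t$.
We use the second half of the data.

For $t\in I$, put $w(t):=z(t)-\hat z_I$.
Then $v_t^\beta/\beta!=V_{I,\beta}(w(t))$, where
\[
V_{I,\beta}(w):=\frac1{\beta!}\big(\Psi_I(\hat z_I+w)^{-1}\hat\varphi_I-\Id\big)^\beta
\]
is a \emph{known} smooth function.
It vanishes at $w=0$ and takes its values in the polynomials of degree at most $J$, a finite-dimensional space which we equip with the supremum norm $\|\cdot\|_\infty$ on $\Omega$.
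We write its Taylor expansion as
\begin{equation}\label{V}
V_{I,\beta}(w)=\sum_{j=1}^JT_{I,\beta,j}[w,\dots,w]+O(|w|^{J+1}),
\end{equation}
with symmetric $j$-linear maps $T_{I,\beta,j}$.
These maps and the implied constant are uniformly bounded, by Lemma~\ref{branch}.

For each $j$, we cut every gate into $N_j:=\lceil M^{1/(4\alpha+j-1)}\rceil$ intervals $S$ of length $h_j:=1/(MN_j)$, and we define
\[
U_{\beta,j}:=\sum_I\sum_{S\subset I}\frac{h_j}{(nh_j)^j}
\sum_{\substack{i_1,\dots,i_j\text{ distinct}\\ t_{i_1},\dots,t_{i_j}\in S}}
T_{I,\beta,j}\big[Z(\ell_{i_1})-\hat z_I,\dots,Z(\ell_{i_j})-\hat z_I\big].
\]
Note that most of the intervals $S$ may be empty.
Finally, we let $\hat d_\beta(x)$ be the point of $[-(C_1\bar\delta)^{|\beta|},(C_1\bar\delta)^{|\beta|}]$ closest to $\sum_{j=1}^JU_{\beta,j}(x)$.

\begin{proposition}\label{blur}
For $1\leq|\beta|\leq J$,
\[
\big(\EE\|\hat d_\beta-d_\beta\|_\infty^2\big)^{1/2}\leq C\big(n^{-1/2}+\omega^2+\bar\delta^{\bar s}\big).
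\]
\end{proposition}

\begin{proof}
The truncation can only reduce the error, and the remainder in~\eqref{V} contributes at most $C\bar\delta^{J+1}\leq C\bar\delta^{\bar s}$.
It remains to compare each $U_{\beta,j}$ with $\sum_I\int_IT_{I,\beta,j}[w(t),\dots,w(t)]\dd t$.
We do so for one coefficient of the polynomial at a time, and we drop the indices of $U$, $T$, $h$ and $N$.

Let $f$ be a bounded symmetric function of $j$ variables.
Its sum over the $j$-tuples of distinct points of a Poisson process with finite intensity $\lambda$ has mean $\int f\dd\lambda^j$ and variance
\begin{equation}\label{ustat}
\sum_{k=1}^jk!\binom jk^2\int\Big(\int f\dd\lambda^{j-k}\Big)^2\dd\lambda^k,
\end{equation}
see~\cite{RS}.

\emph{Bias.}
Let $w_S$ be the average of $w$ over $S$.
The intensity has mass $nh$ on $S\times\LL$, and the integral of $Z-\hat z_I$ against it is $nh\,w_S$.
Hence $\EE U=\sum_Sh\,T[w_S,\dots,w_S]$.
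When we expand $T[w(t),\dots,w(t)]$ around $w_S$, the linear term integrates to zero over $S$.
Moreover, $|w|\leq C\bar\delta$ and $|w-w_S|\leq CLh^\alpha\leq C\delta N^{-\alpha}$ on $S$.
The bias is therefore zero for $j=1$, and at most $C\delta^2\bar\delta^{j-2}N^{-2\alpha}$ for $j\geq2$.

\emph{Variance.}
The $1/h$ intervals contribute independently, so~\eqref{ustat} gives
\[
\operatorname{Var}U\leq C\sum_{k=1}^jh\,(nh)^{-k}\,\bar\delta^{2(j-k)} .
\]
The term $k=1$ is at most $C/n$.
Since $h(nh)^{-k}=M^{-1}N^{k-1}(M/n)^k$, each term with $k\geq2$ is at most $C\delta^4\bar\delta^{2j-4}N^{j-1}/M$, by~\eqref{gates}.

\emph{Conclusion.}
With our choice of $N$, the root mean square error is at most $Cn^{-1/2}$ for $j=1$, and at most $C(n^{-1/2}+e_j)$ for $j\geq2$, where
\[
e_j:=\delta^2\,\bar\delta^{j-2}M^{-\frac{2\alpha}{4\alpha+j-1}} .
\]
By~\eqref{gates}, $e_2\leq\omega^2$.
For $3\leq j\leq J$, we set $\gamma:=\frac{j-2}{\bar s-2}\in(0,1)$.
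The inequality $\frac{1-\gamma}{4\alpha+1}\leq\frac1{4\alpha+j-1}$ is equivalent to $\bar s-j\leq4\alpha+1$, which holds because $\bar s\leq4+4\alpha$.
It yields
\[
e_j\leq\big(\delta^2\bar\delta^{\bar s-2}\big)^{\gamma}e_2^{1-\gamma}\leq\bar\delta^{\bar s}+\omega^2 .\qedhere
\]
\end{proof}

\subsection{Convergence}
Let $\Pi$ be the Fourier projection onto the frequencies $|\xi|\leq B$, where
\[
B:=\min\big(c_1/\bar\delta,\ n^{\frac1{2s+p+1}}\big)
\]
and $c_1$ is a small constant.
The Fourier slice theorem and polar coordinates~\cite{Natterer} give $\Pi\nu=\int\Gamma_\ell\,A\nu(\ell)\dd\ell$, where, for a dimensional constant $c_p$,
\[
\Gamma_{(\theta,y)}(x):=c_p\int_{\xi\in\theta^\perp,\,|\xi|\leq B}|\xi|\,e^{\ii\xi\cdot(x-y)}\dd\xi .
\]
Plancherel's formula on $\theta^\perp$ shows that $\|\Gamma_\ell\|_{L^2(\Omega)}^2\leq CB^{p+1}$.
From the second half of the data, we form the filtered backprojection
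\[
\tilde\mu:=\frac1n\sum_i\Gamma_{\hat\varphi_{t_i}^{-1}\ell_i}\ \in L^2(\Omega).
\]
By Remark~\ref{compensated}, its mean is $\Pi\bar\mu$, and
\begin{equation}\label{fbp}
\EE\|\tilde\mu-\Pi\bar\mu\|^2_{L^2(\Omega)}\leq CB^{p+1}/n\leq Cr^2 .
\end{equation}

Extending functions by zero outside $\Omega$, we define an operator on $L^2(\Omega)$ by
\[
\mathcal D u:=\sum_{1\leq|\beta|\leq J}\hat d_\beta\,\partial^\beta\Pi u .
\]
Its norm is at most $\sum_\beta(C_1\bar\delta B)^{|\beta|}$, which is at most $1/2$ if $c_1$ is small.
Our estimator $\hat\mu$ is the projection of $(\Id+\mathcal D)^{-1}\tilde\mu$ onto the centred ball of radius $C_0$ in $L^2(\Omega)$.

\begin{proposition}\label{upper}
For every $\mu\in\TT$ and every admissible movement,
\[
\big(\EE\dist(\hat\mu,\mu)^2\big)^{1/2}\leq C\big(r+\omega^2+\bar\delta^{\bar s}\big).
\]
\end{proposition}

\begin{proof}
The loss is at most $2C_0$, so the failure event of Proposition~\ref{tracking} contributes at most $C/n\leq Cr$.
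Outside this event, $\|\hat\mu-\mu\|\leq2\|\tilde\mu-\mu-\mathcal D\mu\|_{L^2(\Omega)}$, and on $\Omega$ we have
\begin{align*}
\tilde\mu-\mu-\mathcal D\mu={}&(\tilde\mu-\Pi\bar\mu)+(\Pi\bar\mu-\bar\mu)+\Big(\bar\mu-\mu-\sum_\beta d_\beta\,\partial^\beta\mu\Big)\\
&+\sum_\beta d_\beta\,\partial^\beta(\mu-\Pi\mu)+\sum_\beta(d_\beta-\hat d_\beta)\,\partial^\beta\Pi\mu .
\end{align*}
The first and third terms are controlled by~\eqref{fbp} and~\eqref{expansion}.
The second has norm at most $C_0B^{-s}$, because $\bar\mu$ is an average of rigid copies of $\mu$.
The fourth has norm at most $C\sum_\beta\bar\delta^{|\beta|}B^{|\beta|-s}\leq CB^{-s}$.
The fifth is controlled by Proposition~\ref{blur}, since $\|\partial^\beta\Pi\mu\|\leq C_0$ for $|\beta|\leq J<s$.
We conclude with $B^{-s}\leq r+C\bar\delta^{\bar s}$ and $n^{-1/2}\leq r$.
\end{proof}

\section{Lower bounds}\label{sec4}

\subsection{General approach}\label{general}
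All the templates in this section are even in each coordinate.
For these, the quotient by rigid motions is harmless.

\begin{lemma}\label{gauge}
If $\mu,\nu\in\TT$ are even in each coordinate, then $\|\mu-\nu\|\leq C\dist(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=\|\mu-\varphi\cdot\nu\|$, which we may assume small.
Since $\|\mu\|\geq|K|^{-1/2}$, the supports of $\mu$ and $\varphi\cdot\nu$ meet.
Both then lie in the ball of radius $3$, so $|\mom(\mu)-\mom(\varphi\cdot\nu)|\leq C\varepsilon$.
Lemma~\ref{branch}, applied to $\mom(\mu)$ and $\Id$, gives $\varphi=\psi\Delta$ with $\Delta\in D$ and $|\psi-\Id|\leq C\varepsilon$.
Now $\Delta\cdot\nu=\nu$, and $\|\psi\cdot\nu-\nu\|\leq C\varepsilon$ by Lemma~\ref{taylor} with $s'=1$.
\end{proof}

Consider a finite family of such templates which contains the true one $\mu$.
Given an estimator $\hat\mu$, the member $\mu'$ of the family which is closest to $\hat\mu$ for $\dist$ satisfies $\|\mu'-\mu\|\leq C\dist(\hat\mu,\mu)$.
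The lemmas of Le Cam and Assouad~\cite[Chapter~2]{Tsybakov} may therefore be applied with the $L^2$ loss.
In particular, suppose that two such templates $\mu,\nu$, each with its own random admissible movement, generate laws at total variation distance at most $1/2$.
Then
\begin{equation}\label{lecam}
\Risk\geq c\,\|\mu-\nu\| .
\end{equation}

We shall use two standard facts on Poisson laws $Q_\lambda$ with finite intensities $\lambda$:
\begin{equation}\label{poisson}
\mathrm{KL}(Q_{\lambda_1}\|Q_\lambda)\leq\int\frac{(\lambda_1-\lambda)^2}\lambda,\qquad
\int\frac{\mathrm dQ_{\lambda_1}}{\mathrm dQ_\lambda}\dd Q_{\lambda_2}=\exp\int\frac{(\lambda_1-\lambda)(\lambda_2-\lambda)}\lambda .
\end{equation}

Let $\vartheta$ be the polar angle of $(x_1,x_2)$.
We fix a smooth probability density $F$ which is supported in $K$, is independent of $\vartheta$, and vanishes near $\{x_1=x_2=0\}$.
If $p=3$, we also require that $F$ be even in $x_3$, with $\int x_3^2F<\frac14\int(x_1^2+x_2^2)F$.
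Our test templates are
\[
\mu_b:=F\,(1+b\cos2\vartheta),\qquad \tfrac18\leq b\leq\tfrac14 .
\]
Their first two variances are $(\frac12\pm\frac b4)\int(x_1^2+x_2^2)F$, so their principal moments are distinct.
The standing assumption on $C_0$ and $\kappa$ is that these templates have $H^s$ norm at most $C_0/2$ and gaps at least $2\kappa$.

Our movements are the rotations $\vartheta\mapsto\vartheta+g(t)$, which are admissible whenever $|g(t)-g(t')|\leq L|t-t'|^\alpha$.
We set $P_m:=A(Fe^{\ii m\vartheta})$.
Thus $|P_m|\leq P_0$, $\int P_0=1$, and $\int P_m=0$ for $m\neq0$.
After a rotation by $g$, the X-ray transform of $F\cos m\vartheta$ is $\Re(e^{-\ii mg}P_m)$.
Below, $c_0$ denotes a sufficiently small constant.

\subsection{Static phantom}
The first bound is of a classical type~\cite{JS}; we check it for our class.

\begin{proposition}\label{static}
We have $\Risk\geq cr$, even if it is known that there is no movement.
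\end{proposition}

\begin{proof}
Let $B:=n^{1/(2s+p+1)}$, and let $\chi\neq0$ be smooth and compactly supported, with zero integral.
Fix a closed cube in the open positive orthant on which $F>0$.
Place in it a number of order $B^p$ of functions $\chi(B(\cdot-x_j))$ with disjoint supports, and let $\chi_j$ be their extensions which are even in each coordinate.
For all signs $\epsilon_j$, the template
\[
\mu_{1/4}+c_0B^{-s}\sum_j\epsilon_j\chi_j
\]
belongs to $\TT$.
Indeed, $\sum_j\epsilon_j\chi_j$ is bounded, and its $H^m$ norm is $O(B^m)$ for integers $m$, hence also for $m=s$ by interpolation.

The function $A\chi_j$ is bounded by $C/B$ and supported on a set of measure at most $CB^{1-p}$.
On that set, the X-ray transforms of all these templates are at least $c$.
By~\eqref{poisson}, changing one sign costs at most $Cc_0^2nB^{-2s-p-1}=Cc_0^2$ in Kullback--Leibler divergence.
Assouad's lemma gives $\Risk^2\geq cB^{-2s}=cr^2$.
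\end{proof}

\subsection{Undetectable jitter}
We next show that a trembling template can be mistaken for a slightly blurred template at rest.
The amount of blur must be the same at all times, which we arrange by adding two staggered jitters.

\begin{proposition}\label{jitter}
We have $\Risk\geq c\,\omega^2$.
\end{proposition}

\begin{proof}
Let $h:=(n^2L^4)^{-1/(4\alpha+1)}\leq1$, so that $Lh^\alpha=\omega$ and $n^2h\omega^4=1$.
With $\sigma:=c_0\omega$, define $\gamma_1,\gamma_2\colon[0,1]\to[0,\pi/4]$ by
\[
\cos2\gamma_1(t)=e^{-\sigma^2\sin^2(\pi t/h)},\qquad \cos2\gamma_2(t)=e^{-\sigma^2\cos^2(\pi t/h)} .
\]
The function $y\mapsto\arccos e^{-y^2}$ is $\sqrt2$-Lipschitz and vanishes at $0$.
Hence $\gamma_k\leq\sigma$, and $\gamma_k$ is $(\pi\sigma/h)$-Lipschitz.
The zeros of $\gamma_k$ cut $[0,1]$ into at most $3/h$ intervals $S$ of length at most $h$.
On each of them we put $g_k:=\epsilon_S\gamma_k$, with independent uniform signs $\epsilon_S$.
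The angle $g:=g_1+g_2$ satisfies
\[
|g(t)-g(t')|\leq C\sigma\min(1,|t-t'|/h)\leq Cc_0L|t-t'|^\alpha,
\]
so it is admissible.

For a complex function $\zeta(t)$ with $|\zeta|\leq1$, let $Q[\zeta]$ be the Poisson law with intensity $n\big(P_0+\frac14\Re(\zeta P_2)\big)\geq\frac34nP_0$.
We claim that, for any such fixed $\zeta$ and for $k=1,2$,
\begin{equation}\label{layer}
\chi^2\big(\EE\,Q[\zeta e^{-2\ii g_k}]\ \big\|\ Q[\zeta\cos2\gamma_k]\big)\leq e^{2c_0^4}-1 .
\end{equation}
Indeed, $e^{-2\ii g_k}=\cos2\gamma_k-\ii\epsilon_S\sin2\gamma_k$ on $S$.
The two intensities thus differ on $S\times\LL$ by $\epsilon_S$ times a fixed function bounded by $n\sigma P_0/2$.
By~\eqref{poisson}, there are numbers $0\leq a_S\leq nh\sigma^2$ such that, with $\epsilon'$ an independent copy of $\epsilon$,
\[
1+\chi^2=\EE\exp\sum_S\epsilon_S\epsilon_S'a_S=\prod_S\cosh a_S\leq\exp\big(\tfrac32n^2h\sigma^4\big).
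\]
This proves~\eqref{layer}.

We apply~\eqref{layer} first with $k=1$ and $\zeta=e^{-2\ii g_2}$, conditionally on $g_2$, and then with $k=2$ and $\zeta=\cos2\gamma_1$.
As $\cos2\gamma_1\cos2\gamma_2=e^{-\sigma^2}$, the laws $\EE\,Q[e^{-2\ii g}]$ and $Q[e^{-\sigma^2}]$ are within $1/2$ in total variation.
The former is generated by $\mu_{1/4}$ with the movement $g$, and the latter by $\mu_b$ at rest, with $b=e^{-\sigma^2}/4$.
These templates are at least $c\sigma^2$ apart, and~\eqref{lecam} concludes the proof.
\end{proof}

\subsection{Resolution limit}
We now hide the sign of an oscillation of frequency slightly above $1/\delta$.
The proof relies on the fact that few lines see such an oscillation.

\begin{lemma}\label{fewlines}
For all integers $B\geq1$, we have $\|P_B\|_{L^1(\LL)}\leq C/B$.
\end{lemma}

\begin{proof}
Along the line $x=y+\tau\theta$, we have $\mathrm d\vartheta/\mathrm d\tau=\Lambda/(x_1^2+x_2^2)$, where $\Lambda:=y_1\theta_2-y_2\theta_1$ does not depend on $\tau$.
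Two integrations by parts give $|P_B|\leq C\min(1,(B\Lambda)^{-2})$, and $P_B=0$ for $|y|>1$.
For fixed $\theta$, the map $y\mapsto\Lambda$ is a linear form on $\theta^\perp$ of norm $(\theta_1^2+\theta_2^2)^{1/2}$.
Hence $\int|P_B|\dd y\leq CB^{-1}(\theta_1^2+\theta_2^2)^{-1/2}$, which is integrable over the sphere.
\end{proof}

\begin{proposition}\label{resolution}
There are an even integer $B\leq C(\log n)^{3/2}/\delta$ and a random admissible movement under which the two templates
\[
\mu^\pm:=\mu_{1/4}\pm aF\cos B\vartheta\in\TT,\qquad a:=c_0B^{-s},
\]
generate laws whose total variation distance tends to zero as $n\to\infty$, uniformly in $L$.
Consequently, $\Risk\geq c\,\big(\delta(\log n)^{-3/2}\big)^s$.
\end{proposition}

\begin{proof}
We set
\[
M:=\Big\lfloor\Big(\frac{nL^2}{16\log n}\Big)^{\frac1{2\alpha+1}}\Big\rfloor,\qquad k:=\frac nM,\qquad q:=\lceil\log n\rceil,
\]
and we let $B$ be the smallest even integer with $B\geq10q\sqrt k$.
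For large $n$, we have $1\leq M\leq n$ and $4\leq k\leq C\delta^{-2}\log n$, whence the bound on $B$.
The templates $\mu^\pm$ are nonnegative and even in each coordinate.
They have the same moments as $\mu_{1/4}$ up to order two, and $\|F\cos B\vartheta\|_{H^s}\leq CB^s$.
They thus belong to $\TT$.
Since $\|\mu^+-\mu^-\|=\sqrt2\,a\|F\|$, the bound on $\Risk$ will follow from~\eqref{lecam}.

\smallskip
\emph{Step 1: the movement.}
Let $\eta_0,\dots,\eta_M$ be independent centred Gaussian variables of variance $1/k$.
We take $g:=\sum_j\eta_j\phi_j$, where the $\phi_j$ are the piecewise linear hat functions at the nodes $j/M$.
With probability $1-O(1/n)$, we have $\max_j|\eta_j|\leq2\sqrt{\log n/k}$, and then
\[
|g(t)-g(t')|\leq4\sqrt{\log n/k}\ M^\alpha|t-t'|^\alpha\leq L|t-t'|^\alpha .
\]
Conditioning on this event changes each law by $O(1/n)$ in total variation.
We may therefore work with the unconditioned Gaussian movement.

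\smallskip
\emph{Step 2: isolating the informative points.}
Under $\mu^\pm$ and given $g$, the data is the superposition of two independent Poisson processes, with intensities
\[
\lambda:=n\big(P_0-a|P_B|+\tfrac14\Re(e^{-2\ii g}P_2)\big)
\quad\text{and}\quad
na\big(|P_B|\pm\Re(e^{-\ii Bg}P_B)\big).
\]
We call the first one the \emph{background}, and the points of the second one \emph{informative}.
We reveal which points are informative, as this can only increase the total variation distance.

Since $\int P_B=0$, the informative times form a homogeneous Poisson process.
It is independent of $g$, and its law does not depend on the sign.
Given $g$ and these times, the informative lines are independent, and the one detected at time $t$ has density
\begin{equation}\label{mark}
\frac{|P_B|\pm\Re(e^{-\ii Bg(t)}P_B)}{\|P_B\|_{L^1}} .
\end{equation}

\smallskip
\emph{Step 3: clusters are small.}
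Call \emph{cluster} a maximal run of consecutive cells $[j/M,(j+1)/M]$ which all contain an informative time.
Distinct clusters share no node.
By Lemma~\ref{fewlines}, and because $s\geq1$, the mean number of informative times in a cell is
\[
ka\|P_B\|_{L^1}\leq Ck/B^2\leq C/q^2 .
\]
If a cluster contains more than $q$ informative times, then the first $q+1$ of them fall within $q+1$ consecutive cells.
A Poisson variable of mean $x$ is at least $j$ with probability at most $(ex/j)^j$.
The probability that such a cluster exists is thus at most $M(C/q^2)^{q+1}$, which tends to zero since $M\leq e^q$.

From now on, we fix the informative times and assume that each cluster contains at most $q$ of them.
We pass from $\mu^+$ to $\mu^-$ by changing the sign in~\eqref{mark} one cluster at a time.
There are at most $M\leq e^q$ clusters.
It is therefore enough to show that each change moves the joint law of the background and of the informative lines by at most $2^{q+1}e^{-7q}$ in $L^1$ norm.

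\smallskip
\emph{Step 4: changing the sign in one cluster.}
Let $\mathcal N$ be the set of nodes of the cluster, and let $N:=\#\mathcal N\leq q+1$.
The average $u:=N^{-1}\sum_{j\in\mathcal N}\eta_j$ is Gaussian with variance $1/(kN)$; call $\gamma$ its density.
It is independent of the variables $\eta_j-u$ for $j\in\mathcal N$ and $\eta_j$ for $j\notin\mathcal N$, and we condition on all of these.
Then
\[
g=g_0+u\,\Phi,\qquad \Phi:=\sum_{j\in\mathcal N}\phi_j,
\]
with $g_0$ fixed.
We have $0\leq\Phi\leq1$ and $\int\Phi\leq N/M$.
Moreover, $\Phi=1$ on the cluster, and $\Phi=0$ on all the other clusters.
The lines of the other clusters thus have a law which depends neither on $u$ nor on the sign being changed, and we may discard them.

Within the cluster, each density~\eqref{mark} is a combination of $1$, $e^{\ii Bu}$ and $e^{-\ii Bu}$, whose coefficients have $L^1$ norms $1$, $\frac12$ and $\frac12$.
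The sign multiplies the last two terms.
When we subtract the product of these densities with the sign $-$ from their product with the sign $+$, only the terms with an odd number of oscillating factors remain.
The difference is therefore
\[
\sum_{m\text{ odd}}e^{\ii mBu}H_m,\qquad\text{with}\quad\sum_m\|H_m\|_{L^1}\leq2^{q+1},
\]
where the $H_m$ are functions of the lines which do not depend on $u$.
Let $Q_u$ be the density of the background given $u$.
It remains to prove that
\begin{equation}\label{oscillatory}
\Big\|\int_\RR e^{\ii mBu}\,Q_u\,\gamma(u)\dd u\Big\|_{L^1}\leq e^{-7q}\qquad\text{for all integers }m\neq0 .
\end{equation}

\smallskip
\emph{Step 5: a complex shift.}
The background intensity is
\[
\lambda_u=n\big(P_0-a|P_B|+\tfrac14|P_2|\cos(2g_0+2u\Phi-\arg P_2)\big).
\]
On configurations of $j$ points, $Q_u=\frac1{j!}e^{-\int\lambda_u}\prod_{i=1}^j\lambda_u(t_i,\ell_i)$.
For each configuration, this is an entire function of $u$ which is bounded on horizontal strips.
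Integrating its modulus and summing over $j$, we find for complex $u$ that
\[
\|Q_u\|_{L^1}=\exp\int\big(|\lambda_u|-\Re\lambda_u\big).
\]
Take $|\Im u|=k^{-1/2}\leq\frac12$.
Using $a\leq\frac14$, $\cosh1<1.6$ and $\sinh x\leq1.2\,x$ on $[0,1]$, we obtain
\[
\Re\lambda_u\geq\tfrac13nP_0,\qquad |\Im\lambda_u|\leq0.6\,k^{-1/2}nP_0\Phi .
\]
Hence $|\lambda_u|-\Re\lambda_u\leq(\Im\lambda_u)^2/(2\Re\lambda_u)\leq MP_0\Phi$, and $\|Q_u\|_{L^1}\leq e^N$.
For the same $u$, we have $|\gamma(u)|=e^{N/2}\gamma(\Re u)$.

We now move the contour in~\eqref{oscillatory} to $\Im u=\operatorname{sign}(m)\,k^{-1/2}$, separately for each configuration.
On the new contour, $|e^{\ii mBu}|\leq e^{-B/\sqrt k}\leq e^{-10q}$.
The left-hand side of~\eqref{oscillatory} is thus at most $e^{3N/2-10q}\leq e^{-7q}$, as required.
\end{proof}

\subsection{Blur left by an estimated motion model}
Finally, we show that better tracking cannot replace the correction of the residual blur.

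\begin{proposition}\label{plugin}
Let $(\hat\varphi_t)$ be any estimator of the movement, and let $\bar\mu$ be the blurred image~\eqref{blurred}.
For the template $\mu=\mu_{1/4}$, there is an admissible movement such that
\[
\EE\dist(\bar\mu,\mu)\geq c\,\delta^2 .
\]
\end{proposition}

\begin{proof}
Put $\nu_t:=(\hat\varphi_t^{-1}\varphi_t)\cdot\mu$.
All rigid copies of $\mu$ have the same norm, so
\begin{equation}\label{convexity}
\dist(\bar\mu,\mu)\geq\|\mu\|-\|\bar\mu\|\geq\frac{\|\mu\|^2-\|\bar\mu\|^2}{2\|\mu\|}=\frac1{4\|\mu\|}\iint\|\nu_t-\nu_{t'}\|^2\dd t\dd t' .
\end{equation}
We take $M=\lceil n\delta^2\rceil\geq2$ gates $I$ and set $g(t):=c_0\delta\,\epsilon_I\sin(\pi Mt)$ on $I$, with independent uniform signs.
This movement is admissible, because $\delta M^\alpha\leq2L$.
By~\eqref{poisson}, changing one sign costs at most $Cc_0^2\delta^2n/M\leq Cc_0^2$ in Kullback--Leibler divergence.

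Let $t\in I$ and $t'\notin I$, and fix all the signs except $\epsilon_I$.
We have
\[
\|\nu_t-\nu_{t'}\|=\big\|\varphi_t\cdot\mu-(\hat\varphi_t\hat\varphi_{t'}^{-1}\varphi_{t'})\cdot\mu\big\|.
\]
The second image on the right is a function of the data alone.
The first takes two values, which are at least $c\delta|\sin(\pi Mt)|$ apart.
Le Cam's lemma gives $\EE\|\nu_t-\nu_{t'}\|^2\geq c\delta^2\sin^2(\pi Mt)$, where the expectation includes the signs.
Inserting this in~\eqref{convexity} proves the bound on average over the signs, hence for one choice of them.
\end{proof}

\section{Discussion and perspectives}\label{sec5}

\subsection{Range of the theorem}
When $L$ is fixed or $s\leq4+4\alpha$, the two bounds in Theorem~\ref{main} differ only by a logarithmic factor on the term $\delta^s$.
When $s>4+4\alpha$ and $L$ grows so fast that $\delta^{4+4\alpha}$ exceeds $r+\omega^2$, they may differ by a power of $n$.
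We do not know the exact rate in that range.
We have not treated $s<1$, which includes images with edges, nor adaptation to unknown $s$, $\alpha$ and $L$.

\subsection{More realistic scanners}
The lower bounds carry over to any scanner which bins or discards ideal lines by a fixed mechanism, since this only removes information.
This covers scanners with finitely many detectors, as in~\cite{PV}, when each detector collects a fixed set of lines.
The algorithm, on the other hand, uses the invariance of the ideal scanner under rigid motions.
Attenuation and limited angular coverage would require further work.

\subsection{Relation to joint estimation}
By Remark~\ref{compensated} and Proposition~\ref{plugin}, a method which is given an independently estimated movement aims at an image which may be $c\,\delta^2$ away from the template.
Alternating minimisation, as suggested in~\cite{PV}, uses the same counts for both tasks.
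Proposition~\ref{plugin} applies to the movement it returns, but does not by itself bound the error of its image.
Whether a corrected likelihood attains the rates of Theorem~\ref{main} is an open question.

\subsection{Non-rigid movement}
General diffeomorphisms can change the shape of the template, so the image would have to be defined at a reference time.
The expansion~\eqref{expansion} still makes formal sense, with coefficients $d_\beta$ which are no longer polynomials.
Estimating them from nearly simultaneous detections is a natural next step.

\end{document}
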